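# Parameter-free Off-policy Tracking at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns off-policy faces two kinds of change: its value function moves, and so does the distribution of its data. Gradient temporal difference (TD) methods have been conjectured to handle such change worse than TD does. We determine the minimax rate of this tracking problem under linear function approximation. Suppose that over $T$ steps the TD solution travels a distance $P$ and the TD matrix a distance $U$. Up to logarithms, the best achievable cumulative squared norm of the expected update is
$$1+T^{1/3}P^{2/3}+\big((1+P)T\big)^{1/4}U^{1/2}+U .$$
A single gradient TD algorithm attains this rate with high probability, in near-linear time per step. It is given no step-size, window or drift budget, and its bound involves neither the dimension nor a condition number. Least-squares TD with any fixed forgetting schedule can be polynomially worse. The same algorithm pays nothing for $U$ when time averages of the TD matrices stay invertible, a case which includes the usual stability condition for TD.

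## 1 Introduction

Policy evaluation is rarely a one-off computation. An agent has to keep its predictions about a target policy current while its environment and its own behavior change. With function approximation, TD learning can diverge on off-policy data even when nothing changes (Baird, 1995). Gradient TD (GTD) methods restore stability at linear cost per step (Sutton et al., 2008; Liu et al., 2018).

Jacobsen and Chan (2021) used coin betting to remove the step-sizes from GTD2. Their analysis assumes a fixed data distribution. On non-stationary robot data they saw the error of their averaged iterate creep upward, and they left forgetting without tuning as future work. They also conjectured that the interplay of two weight vectors makes gradient methods worse trackers than TD. This raises two questions: how well can a value function be tracked off-policy, and can a cheap, untuned gradient method do that well?

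Several lines of work bear on these questions. Finite-sample bounds for off-policy gradient TD (G. Li et al., 2023) and step-size rules for TD that need no problem-dependent constants (Y. Li et al., 2026; Lee and Orabona, 2026) concern stationary data. Tracking guarantees exist for time-varying games and variational inequalities (Zhang et al., 2022; Hadiji et al., 2024). Khodadadian (2026) studies drifting affine fixed points, with a guarantee for TD under synchronous generative access. The closest results for our purposes come from non-stationary stochastic optimization (Besbes et al., 2015), where Baby and Wang (2019) and Huang and Wang (2023) attain the optimal rate $T^{1/3}P^{2/3}$ without knowing $P$. Those methods observe a noisy copy of a strongly convex loss. The off-policy objective need not be strongly convex, and one transition gives no unbiased estimate of it.

We answer both questions. Theorem 1 gives an algorithm with the rate in the abstract, and Theorem 2 shows that every term is necessary. Drift in the data distribution has a polynomial cost for every learner, even when the value function is fixed and exactly representable. That cost is nevertheless smaller than the cost of forgetting. For $P=0$ and $U=\sqrt T$ the optimal rate is $\sqrt T$, whereas windowed or discounted least-squares TD (LSTD) suffers $T^{2/3}$ (Proposition 4). When the TD matrices are uniformly positive definite, our algorithm attains the optimal rate $T^{1/3}P^{2/3}$ for every $U$. In terms of rates in $T$, $P$ and $U$, gradient methods therefore have no inherent disadvantage.

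## 2 Preliminaries

In round $t=1,\dots,T$ the learner predicts weights $\theta_t\in\Theta\subset\mathbb R^d$. A state is then drawn from a distribution $\xi_t$, and an action from a behavior policy. The learner observes the features $\phi_t$, the action, the reward $r_t$, the next features $\phi_t'$ and the importance ratio $\rho_t$. The state distribution, both policies and the environment may depend on $t$. With discount $\gamma$, put $x_t=\rho_t\phi_t$, $z_t=\phi_t-\gamma\phi_t'$ and
$$\hat A_t=x_tz_t^\top,\qquad \hat b_t=r_tx_t,\qquad \hat f_t(\theta)=\hat A_t\theta-\hat b_t .$$
Their expectations are $A_t$, $b_t$ and $f_t(\theta)$.

**The objective.** The *norm of the expected update* (NEU) of Sutton et al. (2008) is $J_t(\theta)=\|f_t(\theta)\|^2$. We study the cumulative loss
$$\mathcal L_n=\sum_{t\le n}J_t(\theta_t).$$
The mean-square projected Bellman error is at most $J_t/\lambda_{\min}(\mathbb E\phi_t\phi_t^\top)$. The squared distance to the TD solution is at most $J_t/\sigma_{\min}(A_t)^2$.

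**Measuring drift.** Fix any comparators $u_t\in\Theta$ and any matrices $H_t$ with $\|H_t\|_F\le1$, all unknown to the learner. Define
$$P=\sum_{t<T}\|u_{t+1}-u_t\|,\qquad U=\sum_{t<T}\|H_{t+1}-H_t\|_F,\qquad \mathcal E=\sum_{t\le T}\Big(J_t(u_t)+\|A_t-H_t\|_F^2\Big).$$
The main case is $A_tu_t=b_t$ and $H_t=A_t$, where $\mathcal E=0$. Other choices allow inconsistent equations and small rough perturbations. Our rates are
$$\mathfrak R_0=1+T^{1/3}P^{2/3},\qquad \mathfrak R=\mathfrak R(T,P,U)=\mathfrak R_0+\big((1+P)T\big)^{1/4}U^{1/2}+U .$$

**Notations.** Let $T\ge2$, $\delta\in(0,\frac12]$ and $\iota=\lceil c_0\log(T/\delta)\rceil$, where $c_0$ is a sufficiently large absolute constant. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants that do not depend on $c_0$. Projection onto $\Theta$ is denoted $\Pi$.

**Assumptions.** We assume throughout:

- **(A1)** *(feasible set)* $\Theta$ is a nonempty closed convex subset of the unit ball.
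- **(A2)** *(independence)* The transitions are independent, with arbitrary laws fixed in advance.
- **(A3)** *(boundedness)* $\|x_t\|,\|z_t\|,|r_t|\le1$.

Appendix E treats unknown scale, unknown $T$ and Markovian data. The next condition is assumed only where stated.

- **(A4)** *(no cancellation)* $\sigma_{\min}\big(\frac1{|I|}\sum_{t\in I}A_t\big)\ge\kappa>0$ for every interval $I$.

It follows from the usual stability condition for TD, $A_t+A_t^\top\succeq2\kappa I$.

## 3 Parameter-free Off-policy Tracking

The construction has three parts. Section 3.1 turns the unobserved loss into an observable certificate by betting on TD errors. Section 3.2 gives learners that are optimal when tuned. Section 3.3 uses the certificate to remove the tuning.

### 3.1 From Prediction Error to Betting

We use two devices on a stream of vectors $\hat\mu_1,\hat\mu_2,\dots$.

A *monitor* at level $h$ *rings* in round $t$ if some dyadic interval $I=\{(i-1)2^l+1,\dots,i2^l\}$ ending at $t$ has $\|\sum_I\hat\mu_s\|>h\sqrt{|I|}$. The default level is $h=4\iota$.

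A *bettor* with rate $\beta\in(0,1]$ stakes $y_t$ and wins $\langle y_t,\hat\mu_t\rangle$, where
$$y_1=0,\qquad y_{t+1}=(1-\beta)y_t+\beta\hat\mu_t. \tag{1}$$
This is the secondary update of GTD. The monitor detects errors that are large somewhere. The bettor profits from errors that are too small to detect anywhere but persist briefly in many places.

To *audit* a learner, feed $\hat\mu_t=\hat f_t(\theta_t)$ to a monitor and to bettors with rates $\beta=2^{-i}$, $0\le i\le\lceil\log_2T\rceil$. Start a new *segment*, resetting the monitor and the stakes, whenever the prediction changes or the monitor rings. After $n$ rounds, let $K_n$ be the number of segments and $W_{\beta,n}$ the total winnings at rate $\beta$. The *certificate* is
$$Z_n=\max\Big\{\iota^2K_n,\ \max_\beta\big(W_{\beta,n}-\iota\sqrt{\beta T}\big)\Big\}.$$
Let $\mathsf S_n$ be the number of constant pieces of $\theta_1,\dots,\theta_n$.

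**Proposition 1.** *For any learner, with probability at least $1-\delta/(2T)$, for all $n\le T$:*

- *(a) $Z_n\lesssim\mathcal L_n+\iota^2\mathsf S_n$;*
- *(b) $\mathcal L_n\lesssim Z_n+\iota\mathfrak R+\mathcal E$;*
- *(c) under (A4), $\mathcal L_n\lesssim\kappa^{-2}\big(Z_n+\iota^2(\mathfrak R_0+\mathcal E)\big)$.*

The proof is in Appendix A. It now suffices to find a short list of learners, one of which has small loss and switches rarely.

### 3.2 Algorithms for Known Drift

Our main learner, Track, holds its prediction fixed during an epoch and runs two computations in the background.

The first is a primal–dual iteration, which solves the Bellman equation averaged over the epoch. It cannot see an error whose residual averages to zero.

The second accumulates a GTD gradient, using a bettor whose memory is much shorter than a full epoch. Each stake is then mostly noise, but the noise cancels over the whole run. To permit a large step along this gradient, we subtract the previous epoch's average TD matrix as a control variate.

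Storing that matrix would take $d^2$ numbers, so we sketch it. Let $G_1,G_2,\dots\in\mathbb R^{\iota\times d}$ have independent $N(0,1/\iota)$ entries, and let $[\cdot]$ be projection onto the ball of radius 2. Define
$$\hat M^k_t=[G_kx_t]z_t^\top,\qquad \hat F^k_t(\theta)=[G_kx_t](z_t^\top\theta-r_t).$$

> **Algorithm 1: Track$(m,N)$,** for $m\ge\iota$ and a power of two $N\le T$.
>
> Set $\beta=\min\{1,m/N\}$, $\alpha=1/(\iota^2m)$, $\Gamma=\iota^2\sqrt m$. Start with $\theta^1=w^1\in\Theta$, $n_1=1$, $R^1=0$. In epoch $k=1,2,\dots$:
>
> 1. Set $g=0$, $y=0$, $v=0$, $\vartheta=w^k$ and $\eta=(\iota mn_k)^{-1/2}$. Start a monitor.
> 2. In each round, predict $\theta^k$, feed $\hat\mu_t=\hat F_t^k(\theta^k)$ to the monitor, and update
> $$g\leftarrow g+(\hat M^k_t-R^k)^\top y,\qquad y\leftarrow(1-\beta)y+\beta\hat\mu_t,$$
> $$(\vartheta,v)\leftarrow\big(\Pi(\vartheta-\eta\hat A_t^\top v),\ v+\eta\hat f_t(\vartheta)\big).$$
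> Stop when the monitor rings, when $\|g\|>\Gamma$, or after $n_k$ rounds. Let $j$ be the number of rounds used.
> 3. If the monitor rang on an interval $I$, let $e_I$ be the unit vector along $\sum_I\hat\mu_t$, and set
> $$p=|I|^{-1/2}\sum_{t\in I}(\hat M^k_t-R^k)^\top e_I,\qquad g'=\frac{\iota^2p}{\max\{1,\|p\|/\sqrt m\}}.$$
> Otherwise set $g'=0$.
> 4. Let $\bar\vartheta$ be the average of the $j$ values of $\vartheta$ at which $\hat f_t$ was evaluated. Set
> $$\theta^{k+1}=\bar\vartheta,\qquad w^{k+1}=\tfrac13\big(\Pi(w^k-\alpha(g+g'))+\bar\vartheta+\vartheta\big),\qquad R^{k+1}=\tfrac1j\textstyle\sum_t\hat M_t^{k+1}.$$
> 5. The epoch *fails* if the monitor rang, if $\|g\|>\Gamma$, or if $\|\sum_t\hat F_t^{k+1}(\theta^{k+1})\|>\iota\sqrt j$. Set $n_{k+1}=1$ after a failure, and $n_{k+1}=\min\{2n_k,N\}$ otherwise.

The sums in steps 4 and 5 run over epoch $k$. They are computed from running sums of the sketched samples.

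**Proposition 2.** *With probability at least $1-\delta/(2T)$, Track$(m,N)$ satisfies $\mathcal L_T+\iota^2\mathsf S_T\lesssim\iota^3\Lambda$, where*
$$\Lambda=m(1+P)+\frac TN+P\sqrt N+U\sqrt{\frac Nm}+U+\mathcal E .$$

The proof, in Appendix B, charges every failure either to drift or to progress of $w^k$ toward the comparator.

Under (A4) a simpler learner suffices. **Correct$(\kappa)$** predicts a fixed $\theta$ and monitors $\hat f_t(\theta)$ at level $\iota/\kappa^2$. When the monitor rings on $I$, it restarts the monitor and takes the GTD step
$$\theta\leftarrow\Pi\Big(\theta-\frac{\kappa^2}{16}g\Big),\qquad g=\frac1{|I|^2}\sum_{s,t\in I,\ s\le t}\hat A_t^\top\hat f_s(\theta).$$

**Proposition 3.** *Under (A4), with probability at least $1-\delta/(2T)$, Correct$(\kappa)$ satisfies $\mathcal L_T+\iota^2\mathsf S_T\lesssim\iota^3\kappa^{-10}(\mathfrak R_0+\mathcal E)$.*

Several ingredients have precedents. Baby and Wang (2019) and Wei and Luo (2021) restart on multiscale tests. Applegate et al. (2023) restart primal–dual methods from their averages. Deliberately noisy nuisance estimates appear in semiparametric statistics (Newey and Robins, 2018). The sketch is of Johnson–Lindenstrauss type.

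### 3.3 From Known Drift to Parameter-free Tracking

> **Algorithm 2: Audited GTD.**
>
> List the learners Track$(\iota2^i,2^l)$ for $1\le2^i,2^l\le T$, and Correct$(2^{-i})$ for $0\le i\le\lceil\log_2T\rceil$.
>
> For $B=1,2,4,\dots$, and for each learner in the list: start a fresh copy with a fresh audit, and follow its predictions until its certificate exceeds $B$.

Only one learner runs at a time. Dyadic sums can be merged as in a binary counter. A round therefore costs $O(d\iota)$ amortized arithmetic operations and $O(1)$ projections, and the memory is $O(d\iota^2)$.

**Theorem 1.** *Under (A1)–(A3), Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\sum_{t=1}^TJ_t(\theta_t)\lesssim\iota^6\Big(1+T^{1/3}P^{2/3}+\big((1+P)T\big)^{1/4}U^{1/2}+U+\mathcal E\Big).$$
*If (A4) also holds, then with probability at least $1-\delta$,*
$$\sum_{t=1}^TJ_t(\theta_t)\lesssim\iota^5\kappa^{-12}\big(1+T^{1/3}P^{2/3}+\mathcal E\big).$$

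The proof is in Appendix C. The algorithm knows none of $P,U,\mathcal E,\kappa$. The first bound allows every $A_t$ to be singular or indefinite. Even then, for $P\ge1$, drift $U\le T^{1/6}P^{5/6}$ does not affect the rate.

## 4 Lower Bounds

One feature suffices. Let $\Theta=[-1,1]$, $\gamma\in(0,1)$ and $u\in\{\pm1\}$, and consider the following problem.

- There are three states $s_+,s_-,s_0$, all with feature 1, and two actions $z\in\{\pm1\}$.
- Action $z$ leads to an absorbing state with feature $\phi'=(1-z)/\gamma$ and reward $(1-\gamma)u\phi'$.
- Both policies choose $z=\pm1$ in $s_\pm$ and choose uniformly in $s_0$.
- The reward is $uz$ in $s_\pm$ and $-uz$ in $s_0$.

The value function is exactly $u\phi$. As in Amortila et al. (2020), the data are off-policy because the successor states are not sampled. Take $\xi_t(s_0)=\frac12$ and $\xi_t(s_\pm)=\frac14(1\pm2A_t)$, with $|A_t|\le\frac12$. The observation then amounts to $(z,r)\in\{\pm1\}^2$, with
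$$\Pr(z,r)=\tfrac14\big(1+A_t(z+ur)\big),\qquad J_t(\theta)=A_t^2(\theta-u)^2. \tag{2}$$

**Theorem 2.** *Let $0\le P,U\le T$. For every learner, even one that knows $P$ and $U$ and has unlimited computation, there is a problem with $d=1$, $\mathcal E=0$ and drifts at most $P$ and $U$ on which $\mathbb E\mathcal L_T\gtrsim\mathfrak R(T,P,U)$. When $P=0$, only $\xi_t$ changes with time. Among problems with $A_t\equiv1$, there is one on which $\mathbb E\mathcal L_T\gtrsim\mathfrak R_0$.*

Both parts of Theorem 1 are therefore optimal in $T$, $P$ and $U$ up to logarithms.

The usual response to drift is to forget old data. LSTD (Bradtke and Barto, 1996) with forgetting predicts
$$\theta_t=\Pi\Big(\big(\textstyle\sum_{s<t}\omega_{t,s}\hat A_s\big)^{-1}\sum_{s<t}\omega_{t,s}\hat b_s\Big)$$
whenever the inverse exists. The weights $0\le\omega_{t,1}\le\dots\le\omega_{t,t-1}=1$ are deterministic. This covers all sliding windows and exponential discounts.

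**Proposition 4.** *For $0<U\le T$ there is a problem of the form (2), with $P=0$ and drift at most $U$, on which every such method has $\mathbb E\mathcal L_T\gtrsim T^{1/3}U^{2/3}$.*

Both results are proved in Appendix D.

## 5 Conclusion

We have found the minimax rate of off-policy tracking for the NEU, and attained it in near-linear time without tuning. The extra cost of a changing data distribution comes from cancellation in time averages of the TD matrices. It is not caused by the use of two weight vectors.

Several problems remain. Our constants, powers of $\iota$ and power of $\kappa$ are not optimized, and we make no claim about practical performance. The drift is fixed in advance, whereas in control the behavior reacts to the data. Finally, our bound on the projected Bellman error passes through the smallest eigenvalue of the feature covariance, and we do not know the optimal rate without it.

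## A Monitors and Bets

The upper-bound proofs apply to any stream of at most $T$ rounds. The learner's internal randomness is drawn in advance, and we condition on it whenever we form martingales in the data.

We use the following inequality of Pinelis (1994, Theorem 3.5). Martingale differences $d_t$ in a Hilbert space with $\|d_t\|\le c_t$ satisfy
$$\Pr\Big(\max_n\Big\|\sum_{t\le n}d_t\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_tc_t^2}\Big).$$
Thus, except with probability $2e^{-\iota/128}$,
$$\|d_t\|\le8c_t\ \text{ for all }t\quad\Longrightarrow\quad\max_n\Big\|\sum_{t\le n}d_t\Big\|\le\Big(\iota\sum_tc_t^2\Big)^{1/2}. \tag{3}$$
If a sum starts after a stopping time, we condition on the past. If it ends at a random time, we apply (3) to each possible endpoint. Each proof uses polynomially many events in $T$, each failing with probability $O(Te^{-\iota/128})$. For large $c_0$ they hold together with probability at least $1-\delta/(2T)$, and we work on their intersection.

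A *monitored stream* is a sequence $\hat\mu_t$, cut into segments by stopping times, with two properties:

- Given the past at the start of a segment, its vectors are an initial part of an independent sequence with norms at most 4 and means $\mu_t$.
- A monitor at level $h\ge\iota$, restarted with the segment, does not ring before the segment's last round.

The bettor also restarts with each segment. Let $\bar y_t$ follow (1) with $\mu_t$ in place of $\hat\mu_t$, and put $\tilde y_t=y_t-\bar y_t$. Let $\mathcal N_k=\sum\|\mu_t\|^2$, summed over segment $k$.

**Lemma 1.** *Number the rounds of segment $k$ as $1,\dots,j$. For all subintervals $I$, all $t\le j+1$ and all $i\le j$,*
$$\Big\|\sum_I\hat\mu_s\Big\|\le8h\sqrt{|I|},\qquad\Big\|\sum_I\mu_s\Big\|\le9h\sqrt{|I|}, \tag{4}$$
$$\|y_t\|,\|\bar y_t\|\le9h\beta\sqrt{\min\{j,1/\beta\}},\qquad\Big\|\sum_{s\le i}y_s\Big\|\le17h\sqrt j. \tag{5}$$
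*The bounds on $\hat\mu$ and $y$ hold surely. Also, for a given sequence of matrices $X_t$ determined at the start of the segment,*
$$\sum_{t\le j}\|\bar y_t\|^2\le\mathcal N_k,\qquad\Big\|\sum_{t\le j}X_t^\top\tilde y_t\Big\|\le\Big(\iota\sum_{t\le j}\|X_t\|^2\Big)^{1/2}. \tag{6}$$

*Proof.* Remove the last point of $I$, and split the rest into dyadic intervals, at most two of each length. The monitor rang on none of them, so the sum has norm at most $7h\sqrt{|I|}+4$. The second part of (4) follows from (3).

Let $Q$ be geometric, with $\Pr(Q>i)=(1-\beta)^i$. Then $y_t/\beta$ is the expectation over $Q$ of the sum of the last $\min\{Q,t-1\}$ vectors $\hat\mu_s$. The same holds for $\bar y_t$ with $\mu_s$. Now (4) and Jensen's inequality give the first part of (5). The second part follows from $\sum_{s\le i}y_s=\sum_{s\le i}\hat\mu_s-y_{i+1}/\beta$.

Convolution with the kernel $\beta(1-\beta)^i$ is a contraction in $\ell_2$, which gives the first part of (6). For a fixed endpoint $j$,
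$$\sum_{t\le j}X_t^\top\tilde y_t=\sum_{s<j}\Big(\sum_{s<t\le j}\beta(1-\beta)^{t-1-s}X_t\Big)^\top(\hat\mu_s-\mu_s).$$
The squared norms of the coefficients sum to at most $\sum_{t\le j}\|X_t\|^2$. Apply (3). ∎

**Lemma 2.** *Let $h=4\iota$. Consider any initial part of a monitored stream, with $K$ segments, total winnings $W$ and $\mathcal N=\sum_k\mathcal N_k$. Write $\mu_t=\mu_t'+\zeta_t$ in any way, and let $V$ be the total variation of $\mu'$ within segments. Then*
$$W\le2\mathcal N+\iota K+\iota\sqrt{\beta T}, \tag{7}$$
$$\mathcal N\le2W+O\Big(\iota^2K+\iota\sqrt{\beta T}+\iota V/\sqrt\beta+\sum_t\|\zeta_t\|^2\Big). \tag{8}$$

*Proof.* We have
$$W-\sum\langle\bar y_t,\mu_t\rangle=\sum\langle\tilde y_t,\mu_t\rangle+\sum\langle\bar y_t,\hat\mu_t-\mu_t\rangle+\sum\langle\tilde y_t,\hat\mu_t-\mu_t\rangle .$$
By (3) and (6), segment $k$ contributes at most $\sqrt{\iota\mathcal N_k}$ in absolute value to each of the first two sums on the right.

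By (3), $\|\tilde y_t\|\le\sqrt{\iota\beta}$. Insert the indicator of this predictable event into the third sum, and apply (3) once across all segments. This gives
$$\Big|W-\sum\langle\bar y_t,\mu_t\rangle\Big|\le2\sqrt{\iota K\mathcal N}+\iota\sqrt{\beta T}. \tag{9}$$
Since $\sum\langle\bar y_t,\mu_t\rangle\le\mathcal N$, we obtain (7).

For (8), take one segment, with length $j$, variation $V_k$ and $\zeta^2=\sum\|\zeta_t\|^2$. Since $\mu_t-\bar y_t=(\bar y_{t+1}-\bar y_t)/\beta$, summation by parts and (6) give
$$\mathcal N_k-\sum\langle\bar y_t,\mu_t\rangle\le\frac1\beta\max_{t\le j+1}\|\bar y_t\|\,\big(\|\mu_j'\|+V_k\big)+2\zeta\sqrt{\mathcal N_k}.$$
Let $j_0=\min\{j,\lceil1/\beta\rceil\}$. Averaging over the last $j_0$ rounds and using (4) shows that $\|\mu'_j\|\lesssim(\iota+\zeta)/\sqrt{j_0}+V_k$. By (5), the first term on the right is therefore $O(\iota^2+\zeta^2+\iota V_k/\sqrt\beta)$.

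Sum over segments and use (9). Absorbing the terms containing $\sqrt{\mathcal N}$ into $\mathcal N/2$ proves (8). ∎

Call an interval *quiet* if it is a single round, or if $\sum_IJ_t(u)\le4$ for some $u\in\Theta$. This is a version of the segmentation of Huang and Wang (2023).

**Lemma 3.** *The rounds can be partitioned into $\mathsf Q\lesssim\mathfrak R_0+\mathcal E$ quiet intervals. Under (A4), suppose that $\hat f_t(\theta_t)$ is a monitored stream at level $h$, with $K$ segments and a constant prediction on each. Then its loss is $O((K+\mathsf Q)h^2/\kappa^2)$.*

*Proof.* Choose maximal quiet intervals from left to right. Any of them but the last, extended by one round to $I$, is not quiet. Hence either $\sum_IJ_t(u_t)>1$ or $|I|P_I^2>1$, where $P_I$ is the path length on $I$. The first case occurs at most $2\mathcal E$ times. By Hölder's inequality, the second occurs at most $\sum|I|^{1/3}P_I^{2/3}\le(2T)^{1/3}P^{2/3}$ times.

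Now let $I$ be the intersection of a segment with a quiet interval of more than one round. Let $\theta$ be the prediction and $u$ the witness. By (A4) and (4),
$$\kappa|I|\,\|\theta-u\|\le\Big\|\sum_I\big(f_t(\theta)-f_t(u)\big)\Big\|\le(9h+2)\sqrt{|I|}.$$
So $\sum_IJ_t(\theta)\le2|I|\|\theta-u\|^2+8\lesssim h^2/\kappa^2$. A single round costs at most 4, and there are at most $K+\mathsf Q$ intersections. ∎

**Proof of Proposition 1.** The audited stream is monitored, with $\mathcal N=\mathcal L_n$. A ring on $I$ implies $\|\sum_I\mu_t\|\ge3\iota\sqrt{|I|}$, and hence a loss of at least $9\iota^2$ in that segment. So $\iota^2K_n\le\iota^2\mathsf S_n+\mathcal L_n$. Together with (7), this gives (a).

For (b), apply (8) with $\mu_t'=H_t(\theta_t-u_t)$. Then $V\le2U+P$ and $\sum\|\zeta_t\|^2\lesssim\mathcal E$. Choose $\beta$ within a factor of two of $(2U+P)/\sqrt T$, clipped to $[1/T,1]$. Then
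$$\sqrt{\beta T}+V/\sqrt\beta\lesssim1+T^{1/4}(U+P)^{1/2}+U+P\lesssim\mathfrak R.$$
The last step uses $P\le2T$ and $T^{1/4}P^{1/2}=(T^{1/3}P^{2/3})^{3/4}$. Part (c) is Lemma 3. ∎

## B Proof of Proposition 2

Close the last epoch at the final round, and do not count it as a failure. Extend $u_t$, $H_t$ and $A_t,b_t$ by one round, keeping them constant. Put
$$\varepsilon_t=\|f_t(u_t)\|+\|A_t-H_t\|_F+1/T.$$
Consider the interval made of epochs $k-1$ and $k$ and the following round. On it, let $P_k$ and $U_k$ be the variations of $u_t$ and $H_t$, and let $\mathcal E_k=\sum\varepsilon_t^2$. Define
$$D_k=P_k\sqrt N+U_k\sqrt{N/m}+\mathcal E_k .$$
Each round is counted at most three times, so $\sum_kD_k\lesssim\Lambda$. Call epoch $k$ *calm* if $D_k\le1$.

Let $u^k$ and $H^k$ be the values of $u_t$ and $H_t$ in the first round of epoch $k$. Let $M_t^k$ and $F_t^k$ be the means of $\hat M_t^k$ and $\hat F_t^k$ given $G_k$.

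### B.1 The sketch

**Lemma 4.** *For all $k$, $t$ and intervals $I$:*

- *(a) $\|F^k_t(u_t)\|\le2\varepsilon_t$ and $\|M^k_t-G_kH_t\|_F\le2\varepsilon_t$;*
- *(b) $\|G_kH_t\|_F\le2$ and $\|G_k(H_{t+1}-H_t)\|_F\le2\|H_{t+1}-H_t\|_F$;*
- *(c) $\|f_t(\theta^k)\|\le2\|F^k_t(\theta^k)\|+2/T$ and $\|\sum_IF^k_s(\theta^k)\|\le2\|\sum_If_s(\theta^k)\|+1$;*
- *(d) $\|\sum_I(\hat M^k_s-M^k_s)\|_F\le\sqrt{\iota|I|}$ and $\sup_{\theta\in\Theta}\|\sum_I(\hat F^k_s-F^k_s)(\theta)\|\le2\sqrt{\iota|I|}$.*

*Proof.* For a fixed nonzero matrix $X$, the ratio $\|G_kX\|_F^2/\|X\|_F^2$ is a convex combination of variables distributed as $\chi^2_\iota/\iota$. By Jensen's inequality and the Chernoff bound, it lies in $[\frac14,4]$ except with probability $2e^{-\iota/4}$.

Cauchy–Schwarz then gives $\mathbb E\|G_kx_t-[G_kx_t]\|\le2e^{-\iota/8}$. By Markov's inequality, we may assume that the expectation of this norm given $G_k$ is at most $1/(2T)$. So $M^k_t$ is within $1/T$ of $G_kA_t$, and $F^k_t$ is within $1/T$ of $G_kf_t$ on $\Theta$.

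The point $\theta^k$ is determined by the data and $G_1,\dots,G_{k-1}$, so it is independent of $G_k$. Applying the norm bound to each matrix and vector in question proves (a)–(c). For (d), apply (3), given $G_k$, to the matrix part and the constant part of $\hat F^k_s$. ∎

### B.2 The primal–dual iteration

Number the rounds of epoch $k$ as $1,\dots,j$, and write $n=n_k$. Let $(\vartheta_t,v_t)$ be the iterates before round $t$. Put
$$\Delta_k=\|v_{j+1}\|^2+\frac1j\sum_{t\le j}\|\vartheta_t-\bar\vartheta\|^2 .$$

**Lemma 5.** *In every epoch,*
$$\|\bar\vartheta-u^k\|^2+\|\vartheta_{j+1}-u^k\|^2+\Delta_k\le2\|w^k-u^k\|^2+O\Big(P_k+\frac{1+\mathcal E_k}m\Big). \tag{10}$$
*If a calm epoch has $j=n$ and meets the third failure condition, then $\Delta_k\gtrsim\iota/m$.*

*Proof.* Expand the two updates. The bilinear terms cancel, leaving
$$\|\vartheta_{t+1}-u_t\|^2+\|v_{t+1}\|^2\le\|\vartheta_t-u_t\|^2+\|v_t\|^2+2\eta\langle v_t,\hat f_t(u_t)\rangle+\eta^2(\|v_t\|^2+4).$$
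Let $d_t=2\eta\langle v_t,\hat f_t(u_t)-f_t(u_t)\rangle$. By Hoeffding's lemma, $\exp(s\sum d_t-8s^2\eta^2\sum\|v_t\|^2)$ is a supermartingale. Take $s=1/(64\eta^2n)$ and use Ville's inequality. Except with probability $e^{-\iota/64}$, for all $i\le j$,
$$\sum_{t\le i}d_t\le\frac1{8n}\sum_{t\le i}\|v_t\|^2+\frac1m .$$
Also $2\eta\|v_t\|\varepsilon_t\le\|v_t\|^2/(8n)+8\eta^2n\varepsilon_t^2$ and $\eta^2\le1/(8n)$. Moving a comparator by a distance $a$ changes a squared distance by at most $4a$.

Write $Y=\frac1j\sum_{t\le j}\|v_t\|^2$. These facts give, for every $i\le j+1$,
$$\|\vartheta_i-u^k\|^2+\|v_i\|^2\le\|w^k-u^k\|^2+\tfrac38Y+O\Big(P_k+\frac{1+\mathcal E_k}m\Big).$$
Add the case $i=j+1$ to the average of the cases $i\le j$. The left side becomes the left side of (10) plus $Y$. This extra $Y$ absorbs the $\frac34Y$ on the right.

For the second claim, write
$$\sum_tf_t(\bar\vartheta)=\frac{v_{n+1}}\eta+\sum_t(f_t-\hat f_t)(\vartheta_t)+\sum_t(A_t-H^k)(\bar\vartheta-\vartheta_t).$$
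In a calm epoch, $\sum_t\|A_t-H^k\|_F^2\le2\mathcal E_k+2NU_k^2\le4m$. The three terms therefore have norms at most $\sqrt{\iota mn\Delta_k}$, $\sqrt{\iota n}$ and $2\sqrt{mn\Delta_k}$. By Lemma 4(c,d),
$$\Big\|\sum_t\hat F_t^{k+1}(\bar\vartheta)\Big\|\lesssim\sqrt{\iota n}\,\big(1+\sqrt{m\Delta_k}\big).$$
For large $c_0$, this exceeds $\iota\sqrt n$ only if $m\Delta_k\gtrsim\iota$. ∎

### B.3 The gradient step

The vectors $\hat F_t^k(\theta^k)$ form a monitored stream whose segments are the epochs. Let $W_k$ be the winnings in epoch $k$, and put
$$\Xi_k=\sum_t\big\langle y_t,\hat F^k_t(u_t)-F^k_t(u_t)\big\rangle .$$
By (5), $\|y_t\|\lesssim\iota\sqrt\beta$ surely. Applying (3) across all epochs gives
$$\Big|\sum_k\Xi_k\Big|\lesssim\iota^{3/2}\sqrt{\beta T}. \tag{11}$$

**Lemma 6.** *In every epoch, $\|g+g'\|\le3\Gamma$, $\langle g',\theta^k-u^k\rangle\ge-5\iota^2D_k$, and*
$$\langle g,\theta^k-u^k\rangle\ge W_k-\Xi_k-O\big(\iota^2+\iota D_k+\Gamma P_k+\sqrt{\mathcal N_k\mathcal E_k}\big). \tag{12}$$
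*In a calm epoch, a ring implies $\langle g',\theta^k-u^k\rangle\gtrsim\iota^3$, and $\|g\|>\Gamma$ implies $\mathcal N_k\gtrsim\iota^4$.*

*Proof.* We drop the superscript $k$. Each increment of $g$ has norm at most 16, so all its partial sums have norm at most $2\Gamma$. Also $\|g'\|\le\Gamma$.

If $n=1$, then $g=g'=0$, $W_k=\Xi_k=0$, and the epoch cannot fail. So assume $n\ge2$. The preceding epoch $I'$ then succeeded, and $|I'|\ge n/2$.

*The control variate.* Let $I$ be an interval inside either of the two epochs, and let $t$ be a round of epoch $k$. By Lemma 4(a,d),
$$|I|^{-1/2}\Big\|\sum_{s\in I}\hat F_s(u_t)\Big\|\le2\sqrt\iota+2\sqrt{\mathcal E_k}+2P_k\sqrt N\le3\sqrt\iota+2D_k. \tag{13}$$
We have $|I'|R(\theta-u_t)=\sum_{I'}(\hat F_s(\theta)-\hat F_s(u_t))$. The success of the preceding epoch and (13) therefore give
$$\sqrt n\,\|R(\theta-u_t)\|\le2\iota+3D_k. \tag{14}$$

*Proof of (12).* Since $\hat M_t(\theta-u_t)=\hat\mu_t-\hat F_t(u_t)$,
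$$\begin{aligned}\langle g,\theta-u\rangle=W_k-\Xi_k&-\sum_t\langle y_t,F_t(u_t)\rangle-\sum_t\langle y_t,R(\theta-u_t)\rangle\\&+\sum_t\big\langle(\hat M_t-R)^\top y_t,\,u_t-u\big\rangle .\end{aligned}$$
We bound the three sums in absolute value.

- By (6) and Lemma 4(a), the first is at most $2(\sqrt{\mathcal N_k}+\sqrt\iota)\sqrt{\mathcal E_k}$.
- Sum the second by parts. By (5), (14) and $\|R\|\le2$, it is $O(\iota(\iota+D_k)+\iota\sqrt nP_k)$.
- Sum the third by parts. The bound on the partial sums of $g$ makes it at most $4\Gamma P_k$.

Together these give (12).

*Rings.* If the monitor rang on $I$, then (13) and (14) give
$$\langle p,\theta-u\rangle=|I|^{-1/2}\Big\langle e_I,\sum_I\big(\hat\mu_t-\hat F_t(u)-R(\theta-u)\big)\Big\rangle\ge\iota-5D_k. \tag{15}$$
The vector $g'$ is $p$ times a scalar in $(0,\iota^2]$. Hence $\langle g',\theta-u\rangle\ge-5\iota^2D_k$.

*Calm epochs.* By Lemma 4(a,b), on each of the two epochs,
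$$\sum_t\|M_t-G_kH^k\|_F^2\lesssim\mathcal E_k+NU_k^2\lesssim m.$$
Lemma 4(d) then gives $|I'|\,\|R-G_kH^k\|_F^2\lesssim\iota+m\lesssim m$. So $\sum_t\|M_t-R\|_F^2\lesssim m$ on epoch $k$.

It follows, again using Lemma 4(d), that $\|p\|\lesssim\sqrt m$. A ring thus gives $\langle g',\theta-u\rangle\gtrsim\iota^3$, by (15).

Finally, by (3), (5) and (6),
$$\|g\|\le\Big\|\sum_t(\hat M_t-M_t)^\top y_t\Big\|+\Big\|\sum_t(M_t-R)^\top y_t\Big\|\lesssim\iota^{3/2}\sqrt{\beta n}+\sqrt m\big(\sqrt{\mathcal N_k}+\sqrt\iota\big).$$
Since $\beta n\le m$, this exceeds $\Gamma=\iota^2\sqrt m$ only if $\mathcal N_k\gtrsim\iota^4$. ∎

### B.4 Combining the two

Define the potential
$$\Phi_k=3\|w^k-u^k\|^2+\|w^k-\theta^k\|^2,$$
so that $\Phi_1\le12$. Let $\bar g_k=g+g'$ in epoch $k$. Since $\alpha\|\bar g_k\|\le3/\sqrt m$,
$$\|\Pi(w^k-\alpha\bar g_k)-u^k\|^2\le\|w^k-u^k\|^2-2\alpha\langle\bar g_k,\theta^k-u^k\rangle+\|w^k-\theta^k\|^2+\frac{18}m .$$
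Add (10). The three points now on the left have mean $w^{k+1}$, and one of them is $\theta^{k+1}$. Their squared distances to $u^k$ therefore sum to at least $3\|w^{k+1}-u^k\|^2+\|w^{k+1}-\theta^{k+1}\|^2$. Hence
$$\Phi_{k+1}\le\Phi_k-\Delta_k-2\alpha\langle\bar g_k,\theta^k-u^k\rangle+O\Big(P_k+\frac{1+\mathcal E_k}m\Big).$$
Sum over the $K$ epochs and divide by $2\alpha$:
$$\sum_k\Big(\tfrac12\iota^2m\Delta_k+\langle\bar g_k,\theta^k-u^k\rangle\Big)\lesssim\iota^2(\Lambda+K).$$

Let $K_1$ count the calm failures in which the monitor rang or $\|g\|\le\Gamma$. Let $K_2$ count the other calm failures. Apply Lemmas 5 and 6 and (11), noting that $\sqrt{\beta T}\le m+T/N\le\Lambda$. For an absolute constant $c>0$, we obtain
$$W+c\,\iota^3K_1\lesssim\iota^2(\Lambda+K)+\sqrt{\mathcal N\Lambda}. \tag{16}$$

Next apply (8) with $\mu'_t=G_kH_t(\theta^k-u_t)$. Lemma 4 gives $V\le4U+2P$ and $\|\zeta_t\|\le6\varepsilon_t$. Since $1/\sqrt\beta\le1+\sqrt{N/m}$,
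$$\mathcal N\le2W+O\big(\iota^2(\Lambda+K)\big).$$
Combine this with (16), and with the bound $\iota^4K_2\lesssim\mathcal N$ from Lemma 6. This yields
$$\mathcal N+\iota^3(K_1+K_2)\lesssim\iota^2(\Lambda+K). \tag{17}$$

It remains to count epochs. At most $\sum_kD_k\lesssim\Lambda$ epochs are not calm. The failures cut the run into stretches. Each stretch has at most $\log_2N$ successful epochs shorter than $N$, plus one final epoch. At most $T/N$ epochs have length $N$. Since $\log_2(2N)\le2\iota/c_0$,
$$K\le\frac{2\iota}{c_0}(K_1+K_2)+O(\iota\Lambda).$$
The constant in (17) does not depend on $c_0$. For large $c_0$ we can therefore absorb the term in $K_1+K_2$ into the left side of (17). This gives $\mathcal N+\iota^2K\lesssim\iota^3\Lambda$.

Finally, $\mathsf S_T\le K$, and $\mathcal L_T\le8\mathcal N+8$ by Lemma 4(c). ∎

## C Proofs of Proposition 3 and Theorem 1

**Proof of Proposition 3.** Let $h=\iota/\kappa^2$, and note that $\kappa\le1$. Suppose the monitor rings on an interval $I$ of length $n$ inside a quiet interval. A ring requires $n>1$, so that quiet interval has a witness $u$. Put $e=\theta-u$.

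By (3), all prefix sums of $\hat f_s(u)$ over $I$ have norm at most $2\sqrt{\iota n}$. The ring therefore implies
$$n\|e\|\ge\Big\|\sum_I\hat A_te\Big\|\ge\frac{h\sqrt n}2,\qquad\text{so}\qquad\sqrt{\frac\iota n}\le\frac{2\kappa^2\|e\|}{\sqrt\iota}. \tag{18}$$
The same prefix bound shows that $g$ is within $2\sqrt{\iota/n}$ of $n^{-2}\sum_{s\le t}\hat A_t^\top\hat A_se$. By (A4) and (3),
$$\frac1{n^2}\sum_{s\le t}\langle\hat A_te,\hat A_se\rangle\ge\frac12\Big\|\frac1n\sum_I\hat A_te\Big\|^2\ge\frac12\big(\kappa-\sqrt{\iota/n}\big)^2\|e\|^2 .$$
For large $c_0$, (18) now gives $\langle g,e\rangle\ge\kappa^2\|e\|^2/4$ and $\|g\|\le2\|e\|$. The update thus multiplies $\|e\|^2$ by at most $1-\kappa^4/64$.

By (18), a ring needs $\|e\|\ge T^{-1/2}$. So each quiet interval contains $O(\iota/\kappa^4)$ whole segments, and there are $O(\iota\mathsf Q/\kappa^4)$ segments in total. Lemma 3 completes the proof. ∎

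**Proof of Theorem 1.** There are at most $T$ runs. Each starts after a stopping time and faces independent data, with drift measures at most $P$, $U$ and $\mathcal E$. With probability at least $1-\delta$, Proposition 1 therefore holds for every run, and Proposition 2 or 3 holds for every run of the learner chosen below, continued to time $T$.

Put $\lambda=\mathfrak R+P\lesssim\mathfrak R$. If $\lambda\ge T$, the first claim follows from $J_t\le4$. Otherwise the list contains Track$(m,N)$ with
$$\frac T{2\lambda}\le N\le\frac T\lambda,\qquad\frac{\lambda}{2(1+P)}\le\frac m\iota\le\frac\lambda{1+P}.$$
Since $\lambda^3\ge TP^2$, we have $P\sqrt N\le\lambda$. Since $\lambda^4\ge(1+P)TU^2$, we have $U\sqrt{N/m}\lesssim\lambda$. Hence $\Lambda\lesssim\iota\mathfrak R+\mathcal E$.

By Propositions 2 and 1(a), this learner's certificate never exceeds some $B^*\lesssim\iota^4(\mathfrak R+\mathcal E)$. So no budget exceeds $2B^*$. There are $O(\iota)$ budgets, because $Z_n\le\iota^2T$ always.

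Apply Proposition 1(b) one round before a run ends. It shows that a run with budget $B$ loses $O(B+\iota\mathfrak R+\mathcal E)$. The list has $O(\iota^2)$ entries, so
$$\mathcal L_T\lesssim\iota^2\big(B^*+\iota(\iota\mathfrak R+\mathcal E)\big)\lesssim\iota^6(\mathfrak R+\mathcal E).$$

Under (A4) we may assume $\kappa\ge1/T$, since the claim is otherwise trivial. Choose Correct$(\kappa')$ with $\kappa/2\le\kappa'\le\kappa$. Propositions 3 and 1(a) give $B^*\lesssim\iota^3\kappa^{-10}(\mathfrak R_0+\mathcal E)$. The same summation with Proposition 1(c) gives
$$\mathcal L_T\lesssim\iota^2\kappa^{-2}\big(B^*+\iota^3(\mathfrak R_0+\mathcal E)\big)\lesssim\iota^5\kappa^{-12}(\mathfrak R_0+\mathcal E).\qquad∎$$

## D Proofs of the Lower Bounds

**Proof of Theorem 2.** We draw the problem at random in advance and bound each term separately. The argument uses the second-moment method of nonparametric testing (Ingster, 1993; Lepski and Spokoiny, 1999), in the following form.

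Let $u=\pm a$ with equal probability. Suppose that under each sign, the likelihood ratio of the data to a common reference law has second moment at most $1.3$ under that law. The two data laws are then within total variation $\sqrt{0.3}<0.6$ of each other. Every estimator $\theta$ thus satisfies
$$\mathbb E(\theta-u)^2\ge0.4a^2. \tag{19}$$

*The term $\mathfrak R_0$.* Let $x_t=z_t=1$, and let $r_t=\pm1$ have mean $u_t$. This is a one-step episode in which the policy chooses between two rewards. A constant $u=\pm1$ with random sign forces expected loss at least 1 in the first round.

For $P>0$, put $n=\lceil(T/P)^{2/3}\rceil$ and $\epsilon=1/(2\sqrt n)$. Let $u_t=\pm\epsilon$, with independent signs on blocks of length $n$. The path length is at most $2\epsilon T/n\le P$. Relative to fair coins, a block has second moment $(1+\epsilon^2)^n\le e^{1/4}<1.3$. By (19), the expected loss is at least $0.4\epsilon^2T\gtrsim T^{1/3}P^{2/3}$.

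*The term $1+U$.* Use (2) with a random sign $u$. Draw $A_t=\pm\frac12$ independently for the first $\min\{T,\lfloor U\rfloor+1\}$ rounds, and then freeze it. The observations in those rounds are uniform and independent of $u$. Each of the rounds costs at least $\frac14$ in expectation.

*The term $\lambda=((1+P)T)^{1/4}U^{1/2}$.* We may assume $\lambda\ge4(1+P+U)$, since otherwise $\lambda\lesssim\mathfrak R_0+U$. Put
$$K=\lfloor1+P/2\rfloor,\qquad k=\Big\lfloor\frac\lambda{4K}\Big\rfloor,\qquad n=\Big\lceil\Big(\frac\lambda{4U}\Big)^2\Big\rceil,\qquad\epsilon=\frac1{2\sqrt n}.$$
Use (2) in $K$ independent phases, each with its own random sign $u$. A phase has $k$ groups, and a group has $k$ blocks of length $n$. In each group choose one *active* block uniformly. On it set $A_t=\pm\epsilon$, with one random sign for the block. Set $A_t=0$ in all other rounds.

The construction fits in the horizon. Indeed $K\ge(1+P)/3$, so $Kk^2n\le\lambda^4/(128KU^2)\le T$. The path length is at most $2(K-1)\le P$. The variation of $A_t$ is at most $2\epsilon Kk\le U$.

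Take the uniform law as the reference. For a fixed $u$, the likelihood ratios of two sequences $A$ and $A'$ have inner product $\prod_t(1+2A_tA_t')$. Hence the second moment for one group is at most
$$1+\frac{\cosh(2\epsilon^2n)-1}k=1+\frac{\cosh\frac12-1}k .$$
Now condition on a given round being active. The factor for its group becomes at most $\cosh\frac12$. The second moment for its phase is then at most $\cosh\frac12\cdot\exp(\cosh\frac12-1)<1.3$.

The other phases carry no information about this sign. By (19), the conditional expected loss in that round is at least $0.4\epsilon^2$. There are $Kkn$ active rounds, so $\mathbb E\mathcal L_T\ge Kk/10\ge\lambda/80$. ∎

**Proof of Proposition 4.** Use (2) with $u=1$. Let $n=\lceil(T/U)^{2/3}\rceil$ and $\epsilon=c_1/\sqrt n$, for a small constant $c_1\le\frac12$. Let $A_t$ alternate between $\epsilon$ and $-\epsilon$ on blocks of length $n$. Its variation is at most $U$.

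Fix $t\ge2$, and rescale the weights so that $\sum_s\omega_s^2=1$. Put $X=\sum\omega_sz_s$ and $Y=\sum\omega_sr_s$. Both have mean $\sum\omega_sA_s$. The weights are a nonnegative combination of indicators of suffixes. On a suffix of length $l$ we have $|\sum A_s|\le\epsilon\min\{l,n\}$. So the mean is at most $\epsilon\sum_{s\ge t-n}\omega_s\le c_1$ in absolute value.

Let $X_0$ and $Y_0$ be the centered variables. Then $\mathbb EX_0Y_0=-\epsilon^2\le0$. The centered $z_s$ and $r_s$ are at least $\frac12$ in absolute value, so expanding gives $\mathbb E(X_0Y_0)^2\ge\frac1{16}$. Sub-Gaussian moment bounds give $\mathbb E(X_0Y_0)^4\lesssim1$.

By Hölder's inequality, $\mathbb E|X_0Y_0|\gtrsim1$. The negative part of $X_0Y_0$ thus has expectation $\gtrsim1$. Since $\mathbb E|XY-X_0Y_0|\le3c_1$, the same holds for $XY$ when $c_1$ is small. Cauchy–Schwarz now gives $\Pr(XY<0)\gtrsim1$.

On this event $\theta_t<0$, so $J_t(\theta_t)\ge\epsilon^2$. Summing over $t$ gives $\mathbb E\mathcal L_T\gtrsim\epsilon^2T\gtrsim T^{1/3}U^{2/3}$. ∎

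## E Discussion of Parameters

Algorithm 2 takes $\Theta$, $T$ and $\delta$ as inputs, and it relies on the scale in (A3). The horizon is removed by the doubling trick, with a summable sequence of failure probabilities. This costs a logarithmic factor.

**Unknown scale.** The first bound of Theorem 1 also survives when the bound on $\ell_t=\max\{\|\hat A_t\|_F,\|\hat b_t\|\}$ is unknown. Keep a guess $\ell$, initially zero. Whenever $\ell_t>\ell$, set $\ell=2\ell_t$ and restart on samples divided by $\ell$. Moving a scalar between $x_t$ and $(z_t,r_t)$ restores (A3). The procedure is scale-invariant, so take the true bound to be 1.

There are $O(\iota)$ restarts with $\ell\ge1/T$. For one of them, let $p_t=\Pr(\ell_t>\ell)$. Except with probability $e^{-\iota}$, the next restart occurs by the time $\sum p_t$ reaches $\iota$. Until then, the learner behaves as if oversized samples were replaced by zero. This replacement changes $A_t$ and $b_t$ by at most $p_t$.

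Apply Theorem 1 on that stretch, with $H_t/\ell$ projected onto the unit ball. The drift measures are at most $P$, $U/\ell$ and $O(\mathcal E+\iota)/\ell^2$. Multiplying by $\ell^2\le4$ bounds the loss by $O(\iota^6(\mathfrak R+\mathcal E+\iota))$. The same truncation at level $1/T$ shows that all earlier rounds cost $O(\iota)$. The total price is a factor $O(\iota^2)$.

**The feasible set is needed.** For a set of radius $D\ge1$, rescaling Theorem 1 gives the rate $D^2\mathfrak R(T,P/D,U)$. No learner attains this up to logarithms without knowing $D$.

To see this, let $x_t=r_t=1$, and let $z_t=\pm1$ be i.i.d. with mean $1/D$, where $D=T^{1/4}$. This problem is stationary with solution $D$, so its rate is $\sqrt T$. Any learner with expected loss below $T/4$ has $\mathbb E\sum\theta_t^2\ge D^2T/4$.

Conditioned on the signs, the same data form a deterministic problem with solutions $u_t=z_t$. Its radius is 1, so its rate is $O(T)$. But its loss is at least $\sum(\theta_t^2/2-1)$, whose expectation is $\Omega(T^{3/2})$ for some choice of signs.

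**A single trajectory.** Define $A_t$ and $b_t$ by the marginal laws of the transitions. Suppose that, given the past up to round $t$, the law of transition $t+\tau$ is within total variation $\delta/T$ of its marginal, for a known $\tau\le T/2$.

Run one copy of Algorithm 2, with failure probability $\delta/\tau$, on each residue class modulo $\tau$. Each class is within total variation $\delta/\tau$ of an independent sequence, and its drifts are at most $P$ and $U$. So, with probability at least $1-2\delta$,
$$\mathcal L_T\lesssim\iota^6\big(\tau\,\mathfrak R(\lceil T/\tau\rceil,P,U)+\mathcal E\big).$$
The time per round is unchanged, and the memory grows by a factor of $\tau$.
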